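# Loss of convergence in restarted randomized GMRES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized GMRES minimizes a sketched residual norm, and one cycle of it is quasi-optimal in the $l_2$ norm. We show that this guarantee does not survive restarting. The failure occurs in exact arithmetic and for symmetric matrices, on which GMRES($m$) with $m\ge2$ always converges.

Suppose first that one sketch is kept for all cycles. For every sketching matrix of rank between $m+1$ and $n-1$, there are positive definite systems of order $n$ on which the relative residual never falls below $0.7$, while GMRES($m$) gains a factor $\sqrt2$ per cycle. For a Gaussian sketch with $t\ge4(m+1)$ rows, the probability of escaping this failure on our examples is at most $2e^{-t/32}+O(\sqrt{m^3t/\kappa})$, where $\kappa$ is the condition number.

Suppose next that a new Gaussian sketch with $t\ge m+2$ rows is drawn in every cycle. Then the residual grows exponentially, almost surely, for a class of symmetric matrices with a bulk of positive eigenvalues and a sufficiently small negative one. A condition number polynomial in $t$ is enough. If the small eigenvalue is positive, the method can be slower than GMRES($m$) by a factor exponential in $m$. With redrawn Gaussian sketches, a Euclidean correction that adds $O(nm)$ operations on long vectors per cycle restores convergence.

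**Keywords:** Randomized GMRES, Restarting, Random sketching, Stagnation, Divergence

**MSC:** 65F10, 68W20, 60J05

## 1 Introduction

Random sketching lowers the cost of the *Generalized Minimal Residual* (GMRES) method [1] by replacing the $l_2$ norm with a norm computed from a short random image of each vector. Balabanov and Grigori [2] build the Krylov basis by the *randomized Gram-Schmidt* (RGS) process, and Nakatsukasa and Tropp [3] use a truncated Arnoldi process. In exact arithmetic the two methods have the same iterates. With high probability, their residual is within a modest factor of the GMRES residual for a sketch size proportional to the Krylov dimension $m$, up to logarithms, whatever the matrix. In practice these methods are restarted [3, 4, 5].

Jang and Grigori [6] added a Euclidean reorthogonalization to RGS. Their process, RGS-L2, costs $3nm^2$ flops instead of $nm^2$ and replaces the quasi-optimal iterate by the optimal one. For a single cycle this gains only a constant factor. After $k$ restarts, however, the factor in the standard bound is raised to the power $k$, and it outweighs the progress of any slowly converging iteration. This leads to our question: is the exponential factor an artifact of the bound, or does the restarted method need the Euclidean norm?

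The available evidence is mixed. Güttel, Liu and Nyman [7] analyze sketched restarts for matrix functions by combining GMRES bounds with the embedding property. Guidotti et al. [8] report experiments in which randomization speeds up a restarted Arnoldi method. On the other hand, Grigori et al. [9] correct the randomized Arnoldi process so that it reproduces the Euclidean projection. It is also known that restarted GMRES can stagnate for nonsymmetric matrices [10, 11], and that it is sensitive to the inner product [12]. We know of no earlier proof that a random sketch destroys convergence for symmetric matrices.

In this paper, we prove that it does, both when the sketch is kept and when it is redrawn. Thus no sketch size depending only on $m$ makes the restarted method reliable. Table 1 summarizes the results.

| Sketch | Symmetric systems | GMRES($m$) | Randomized GMRES($m$) | Reference |
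|---|---|---|---|---|
| kept, any type | explicit positive definite family, large $\kappa$ | factor $2^{-1/2}$ per cycle | never below $0.7$ | Theorem 2(a) |
| kept, Gaussian | same family, $\kappa\gg m^3t$ | factor $2^{-1/2}$ per cycle | never below $0.7$, with high probability for large $t$ | Theorem 2(b) |
| redrawn, Gaussian | positive bulk and a small eigenvalue $-\delta$ | converges | diverges almost surely | Theorem 3, Corollary 1 |
| redrawn, Gaussian | bulk in $[\frac12,1]$ and a small eigenvalue $\delta$ | rate at least $\frac14\,5.8^{m-1}\delta$ | rate at most $4m\delta$ | Corollary 2 |

Table 1: Restarted methods with cycle length $m$ and sketch size $t$. A rate is the asymptotic decrease of the logarithm of the residual norm per cycle. The bulk has at least $m+1$ distinct eigenvalues and satisfies the condition of Theorem 3.

The mechanism is as follows. The sketching error of a cycle falls mainly on the eigenvectors of the bulk, and the next cycle spends all $m$ roots of its residual polynomial on removing it. With a fixed sketch the error repeats itself, and the iteration locks onto it. With redrawn sketches the roots keep lying in the bulk, so the polynomial exceeds one at a negative eigenvalue $-\delta$.

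This growth is only of order $\delta$ per cycle. It could be canceled by rare cycles in which a root is left free, and the main work is to show that such cycles have frequency $o(\delta)$. For this we adapt the idea of invasion rates from the theory of stochastic persistence [13].

Section 2 fixes the notation. Section 3 determines what the embedding property alone can guarantee. Section 4 contains the main results, Section 5 gives the correction, and Section 6 concludes.

## 2 Preliminary

We work with real systems $A\mathbf x=\mathbf b$, where $A\in\mathbb R^{n\times n}$ is nonsingular, in exact arithmetic. We take $m\ge2$ and $\mathbf x_0=\mathbf 0$ throughout. The $l_2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The letter $C$ denotes absolute constants, and $T_m$ is the Chebyshev polynomial.

Let $\mathcal P^0$ be the space of polynomials of degree at most $m$ that vanish at zero. For a residual $\mathbf r$ we set
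$$\mathcal W=\{f(A)\mathbf r: f\in\mathcal P^0\}=A\mathcal K_m(A,\mathbf r),$$
and let $P$ be the orthogonal projector onto $\mathcal W$. One cycle of GMRES($m$) gives $\mathbf r^*=\mathbf r-P\mathbf r=p^*(A)\mathbf r$, with $p^*(0)=1$. The worst-case factor is
$$\psi_m(A)=\max_{\|\mathbf r\|=1}\|\mathbf r^*\|.$$
For symmetric $A$ with condition number $\kappa$, a polynomial $1-\alpha x^2$ gives $\psi_m\le(\kappa^2-1)/(\kappa^2+1)<1$. For positive definite $A$ we have $\psi_m\le1/T_m(\frac{\kappa+1}{\kappa-1})$.

**Definition 1** (Embedding and Gaussian sketch). *A matrix $\Theta\in\mathbb R^{t\times n}$ is an $\epsilon$-embedding for a subspace if $|\,\|\Theta\mathbf v\|^2-\|\mathbf v\|^2|\le\epsilon\|\mathbf v\|^2$ on that subspace. It is a Gaussian sketch if its entries are independent $N(0,1/t)$ variables.*

We use the Kantorovich inequality in the following form. If $M$ is symmetric with spectrum in $[1-\epsilon,1+\epsilon]$, where $\epsilon<1$, then
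$$(\mathbf v,M\mathbf v)\ge\sqrt{1-\epsilon^2}\,\|\mathbf v\|\,\|M\mathbf v\|.\tag{2.1}$$

**Proposition 1** (Gaussian facts). *Let $G$ be a $t\times d$ standard Gaussian matrix with $t\ge d$, and let $g,g_1,g_2,\dots$ be independent standard normal variables.*

1. *If $\mathbf h$ is an independent standard Gaussian vector, then $G^\dagger\mathbf h$ has the law of $(g_1,\dots,g_d)^T/\chi$, where $\chi^2$ is an independent chi-square variable with $t-d+1$ degrees of freedom.*
2. *With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ are within $\sqrt d+x$ of $\sqrt t$.*
3. *For real $\alpha$, $\beta\neq0$ and $0<q<1$,*
$$\mathbb E|\alpha+\beta g|^{-q}\le|\beta|^{-q}\,\mathbb E|g|^{-q},\qquad \mathbb E\log^2\frac{|\alpha+\beta g|}{\max(|\alpha|,|\beta|)}\le C,\qquad \mathbb E\log|1+\beta g|\ge-C\beta^2.$$
4. *The sum $\sum_i a_i^2/g_i^2$ has the law of $(\sum_i|a_i|)^2/g^2$. For $0<s<\frac12$, $\mathbb E|g|^{2s}\,\mathbb E|g|^{-2s}=1/\cos\pi s$.*

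*Proof.* In 1, both laws are spherically symmetric. They have the same first marginal, because $1/((G^TG)^{-1})_{11}$ is chi-square with $t-d+1$ degrees of freedom. For 2, see [14].

In 3, the first bound follows by symmetric decreasing rearrangement. The second holds because the ratio has Gaussian tails and a uniformly bounded density on $[0,\frac12]$. It implies the third when $|\beta|\ge1$. When $|\beta|<1$, use $\log(1+x)\ge x-x^2$ on the event $|\beta g|\le\frac12$, and the second bound with the Cauchy-Schwarz inequality on its complement.

Part 4 follows from $\mathbb Ee^{-x/g^2}=e^{-\sqrt{2x}}$ and the reflection formula for the Gamma function. □

For a sequence $(Y_k)$ we write $\overline Y=\limsup_k k^{-1}\sum_{j<k}Y_j$. Recall that the averages of an $L^2$-bounded martingale difference sequence tend to zero almost surely.

**Proposition 2** (Time averages). *Let $Y_k,Z_k\ge0$ be adapted to a filtration $(\mathcal F_k)$. Assume that $\sup_k\mathbb EY_k^2<\infty$ and $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\theta Y_k+Z_k$, with $0\le\theta<1$. Then $\overline Y\le\overline Z/(1-\theta)$ almost surely.*

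*Proof.* Sum the inequality over $k$, and apply the law just recalled to $Y_{k+1}-\mathbb E[Y_{k+1}\mid\mathcal F_k]$. □

## 3 Random sketching in restarted GMRES

Algorithm 1 describes the methods of [2, 3] with restarts. We call the sketch *kept* if all $\Theta_k$ are equal, and *redrawn* if they are independent. A subscript $+$ marks a quantity after one cycle.

**Algorithm 1** Randomized GMRES($m$)

**Input:** $A$, $\mathbf b$, sketching matrices $\Theta_0,\Theta_1,\ldots\in\mathbb R^{t\times n}$

1. Set $\mathbf x_0=\mathbf 0$ and $\mathbf r_0=\mathbf b$.
2. For $k=0,1,\dots$, let $\mathbf x_{k+1}$ minimize $\|\Theta_k(\mathbf b-A\mathbf x)\|$ over $\mathbf x\in\mathbf x_k+\mathcal K_m(A,\mathbf r_k)$, and set $\mathbf r_{k+1}=\mathbf b-A\mathbf x_{k+1}$.

### 3.1 Guarantees from the embedding property

The following result is elementary. It gives the exact limit of any analysis that uses only the distortion.

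**Theorem 1.** *Let $0<\epsilon<1$.*

(a) *If each $\Theta_k$ is an $\epsilon$-embedding for $\mathcal K_{m+1}(A,\mathbf r_k)$, then $\|\mathbf r_{k+1}\|\le\psi_m(A)\|\mathbf r_k\|/\sqrt{1-\epsilon^2}$.*

(b) *If $\psi_m(A)\ge\sqrt{1-\epsilon^2}$, there are $\mathbf b\ne\mathbf 0$ and an $\epsilon$-embedding for $\mathcal K_{m+1}(A,\mathbf b)$ such that $\mathbf r_k=\mathbf b$ for all $k$.*

*Proof.* Let $M$ be the compression of $\Theta^T\Theta$ to $\mathcal K_{m+1}(A,\mathbf r)$. The new residual is characterized by $\mathbf r_+\in\mathbf r+\mathcal W$ and $M\mathbf r_+\perp\mathcal W$. If $\mathbf r^*=\mathbf 0$, then $\mathbf r_+=\mathbf 0$. Otherwise $M\mathbf r_+$ is parallel to $\mathbf r^*$. The angle between $\mathbf r_+$ and $\mathbf r^*$ has cosine $\|\mathbf r^*\|/\|\mathbf r_+\|$, so (2.1) gives (a).

For (b), take a unit vector $\mathbf b=\mathbf r$ attaining $\psi_m$. Then $\beta=\|\mathbf r^*-\mathbf r\|\le\epsilon$. Put $M=I+\beta H$, where $H$ is a reflection of $\mathcal K_{m+1}(A,\mathbf r)$ with $\beta H\mathbf r=\mathbf r^*-\mathbf r$, and let $\Theta$ act as $M^{1/2}$ on this space. Then $M\mathbf r=\mathbf r^*\perp\mathcal W$, so $\mathbf r_+=\mathbf r$. □

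The sketch in (b) is adapted to the problem. In Section 4 we show that random sketches fail as well.

### 3.2 One cycle with a Gaussian sketch

**Lemma 1.** *Let $\Theta$ be a Gaussian sketch independent of $\mathbf r$, with $t\ge m$, and suppose $\mathbf r^*\ne\mathbf 0$. Then, in law,*
$$\mathbf r_+=\frac{\|\mathbf r^*\|}{\chi}\,\mathbf z,\qquad \mathbf z=\chi\frac{\mathbf r^*}{\|\mathbf r^*\|}+P\mathbf g,\tag{3.1}$$
*where $\mathbf g$ is a standard Gaussian vector and $\chi^2$ is an independent chi-square variable with $t-m+1$ degrees of freedom. In particular, $\|\mathbf z\|^2$ is chi-square with $t+1$ degrees of freedom.*

*Proof.* Since $\mathbf r^*\ne\mathbf 0$, the space $\mathcal W$ has dimension $m$. For an orthonormal basis $Q$ of $\mathcal W$, we have $\mathbf r_+=\mathbf r^*-Q(\Theta Q)^\dagger\Theta\mathbf r^*$. The factors $\Theta Q$ and $\Theta\mathbf r^*$ are independent, because $Q^T\mathbf r^*=\mathbf 0$. Apply Proposition 1(1). □

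For $t\ge m+2$, Lemma 1 gives the known formula $\mathbb E\|\mathbf r_+\|^2=\frac{t-1}{t-m-1}\|\mathbf r^*\|^2$; see [15]. Hence redrawn Gaussian sketches give almost sure convergence if $t>1+m/(1-\psi_m^2)$. For symmetric $A$, it is enough that
$$t>1+m\kappa^2.\tag{3.2}$$

## 4 Loss of convergence

If $A$ is symmetric, all residuals lie in the span of the spectral components of $\mathbf b$. We use the normalized nonzero components as an orthonormal basis, so that there is one coordinate per eigenvalue. A Gaussian sketch is again Gaussian in these coordinates.

### 4.1 Analysis of a kept sketch

Let $n\ge m+2$ and $\kappa>1$, and let $U\in\mathbb R^{n\times(m+1)}$ have orthonormal columns. Define $\lambda_i=\kappa^{-1}+(1-\kappa^{-1})\sin^2\frac{i\pi}{2m}$ for $i=0,\dots,m$, and
$$A=U\operatorname{diag}(\lambda_0,\dots,\lambda_m)U^T+I-UU^T,\qquad \mathbf b=U(1,m^{-1/2},\dots,m^{-1/2})^T.\tag{4.1}$$
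This matrix is positive definite and has condition number $\kappa$.

**Theorem 2.** *On the system (4.1), GMRES($m$) satisfies $\|\mathbf r_k\|\le2^{-k/2}\|\mathbf b\|$. Say that Algorithm 1 with a kept sketch $\Theta$ stalls if $\|\mathbf r_k\|\ge0.7\|\mathbf b\|$ for all $k$.*

(a) *For every $\Theta$ with $m+1\le\operatorname{rank}\Theta<n$ and almost every $U$, it stalls for all sufficiently large $\kappa$.*

(b) *For every $U$ and a Gaussian sketch with $t\ge4(m+1)$, it stalls with probability at least $1-2e^{-t/32}-C\sqrt{m^3t/\kappa}$.*

(c) *For every $U$, $\kappa\ge m^2$ and a Gaussian sketch with $t\ge C\kappa/m$, it converges with probability at least $1-2e^{-2m}$.*

Thus, for fixed $m$, the Gaussian sketch size needed on this family grows linearly with $\kappa$.

We use the explicit form of a cycle in dimension $m+1$, as in [10, 16]. Let $c_i$ be the value at zero of the $i$th Lagrange polynomial for the nodes $\lambda_0,\dots,\lambda_m$. Then $\sum_ic_if(\lambda_i)=f(0)$ whenever $\deg f\le m$. In this subsection $r_i$ denotes a coordinate of $\mathbf r$, and vectors are divided entrywise.

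If $\mathbf r$ has no zero coordinate, then $\mathcal W=(\mathbf c/\mathbf r)^\perp$. If also $M=(\Theta U)^T\Theta U$ is nonsingular, it follows that
$$\mathbf r_+\parallel M^{-1}(\mathbf c/\mathbf r),\qquad(\mathbf c/\mathbf r,\mathbf r_+)=1.\tag{4.2}$$
We have $c_0\ge1$, and $c_i$ has sign $(-1)^i$. Therefore $\sum_i|c_i|=T_m(\frac{\kappa+1}{\kappa-1})$, and
$$h:=\sum_{i\ge1}|c_i|\le\cosh\Big(m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)-1\le\frac{3m^2}{\kappa}\qquad\text{for }\kappa\ge4m^2.\tag{4.3}$$

**Lemma 2.** *For every $\varkappa\ge1$ there is $\xi>0$ with the following property. Suppose that $\Theta U=[\mathbf g_0,G_1]$ has full column rank and condition number at most $\varkappa$. Put $\boldsymbol\eta=-G_1^\dagger\mathbf g_0$ and $\varrho=\min_i|\eta_i|$. If $\varrho>0$ and*
$$H+\sqrt m\,h\le\xi\varrho,\qquad\text{where }H=\Big(\sum_{i\ge1}c_i^2/\eta_i^2\Big)^{1/2},\tag{4.4}$$
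*then the method stalls. Moreover, $\inf_k\|\mathbf r_k\|>0$ for all data in a neighborhood of $(A,\mathbf b,\Theta)$.*

*Proof.* Write $\mathbf r=r_0(1,\mathbf y)$ and $v_i=c_i/(c_0y_i)$. Block inversion of $M$ turns (4.2) into
$$\mathbf y_+=\boldsymbol\eta+\frac{Z\mathbf v}{1+(\boldsymbol\eta,\mathbf v)},\qquad Z=\|\mathbf g_0+G_1\boldsymbol\eta\|^2(G_1^TG_1)^{-1}.$$
Here $\|\boldsymbol\eta\|\le\varkappa$ and $\|Z\|\le\varkappa^2$. On $\|\mathbf v\|\le1/(2\varkappa)$, the fraction is Lipschitz in $\mathbf v$ with a constant depending only on $\varkappa$.

Let $\mathcal B$ be the closed ball of radius $\varrho/2$ about $\boldsymbol\eta$. On $\mathcal B$ we have $|y_i|\ge|\eta_i|/2$. Hence $\|\mathbf v\|\le2H\le2\xi\varrho$ there, and $\mathbf y\mapsto\mathbf v$ has Lipschitz constant at most $4H/\varrho\le4\xi$. For the initial vector, $\|\mathbf v\|\le\sqrt m\,h\le\xi\varrho$.

For small $\xi$, the first cycle therefore lands in $\mathcal B$, and the map $\mathbf y\mapsto\mathbf y_+$ sends $\mathcal B$ into itself with Lipschitz constant at most $\frac12$. The sequence of vectors $\mathbf y$ converges, and the sum of its step lengths is at most $1+4\varkappa$.

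The second relation in (4.2), together with $\sum_ic_i=1$, gives
$$\frac{r_0}{r_{+,0}}=1+\sum_{i\ge1}\frac{c_i}{y_i}(y_{+,i}-y_i).$$
The deviations of these ratios from one have total size at most $2\xi\varkappa(1+4\varkappa)$. For small $\xi$, the coordinate $r_0$ thus converges and stays above $0.99$. Since $\|\mathbf b\|=\sqrt2$, the method stalls, and $\mathbf r_k$ tends to a nonzero fixed point $\mathbf r_\infty$.

It remains to treat perturbations. On $\mathbb R^n$, write a cycle as $\mathcal T(\mathbf r)=\mathbf r-B(\mathbf r)\mathbf d(\mathbf r)$, where $B(\mathbf r)=[A\mathbf r,\dots,A^m\mathbf r]$ and $\mathbf d(\mathbf r)=(\Theta B(\mathbf r))^\dagger\Theta\mathbf r$. These maps are smooth in all the data near $\mathbf r_\infty$ and near each $\mathbf r_k$, and $\mathbf d(\mathbf r_\infty)=\mathbf 0$. Near $\mathbf r_\infty$,
$$\mathbf d(\mathcal T\mathbf r)=J(\mathbf r)\mathbf d(\mathbf r),\qquad J(\mathbf r)=I-\int_0^1\mathbf d'\big(\mathbf r-xB(\mathbf r)\mathbf d(\mathbf r)\big)B(\mathbf r)\,dx.$$
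At $\mathbf r_\infty$ we have $\mathcal T'B=BJ$, and the range of $B$ is a complement of $\mathbf r_\infty$ in the range of $U$. So $J(\mathbf r_\infty)$ is similar to the derivative of $\mathbf y\mapsto\mathbf y_+$, and its spectral radius is at most $\frac12$.

In a suitable norm, $\|J\|\le\frac34$ on a small ball about $\mathbf r_\infty$, for all nearby data. An orbit that comes close enough to the center has small, geometrically decreasing steps, and never leaves the ball. By continuity over finitely many cycles, the orbits for nearby data do come that close. □

*Proof of Theorem 2.* For $M=I$, (4.2) gives $\|\mathbf r_+\|/\|\mathbf r\|=1/(\|\mathbf r\|\,\|\mathbf c/\mathbf r\|)$. This ratio is unchanged when $\mathbf r$ is replaced by a multiple of $\mathbf c/\mathbf r$, so it is the same in every cycle. For $\mathbf b$ it is at most $1/(\sqrt2c_0)\le2^{-1/2}$.

(a) The determinant and cofactors of $M$ are analytic functions on the connected manifold of frames $U$. The determinant is not identically zero. Suppose that the $(0,i)$ cofactor vanished identically for some $i\geq1$. Rotating a frame within its span would show that $M^{-1}$ is scalar whenever it exists. By density, $\|\Theta\mathbf v\|$ would then be constant on the unit sphere, contrary to the rank assumption.

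Since $(1,\boldsymbol\eta)$ is parallel to the first column of $M^{-1}$, we have $\varrho>0$ for almost every $U$. The vector $\boldsymbol\eta$ does not depend on $\kappa$, and $H\le h/\varrho$. Hence (4.3) gives (4.4) for large $\kappa$.

(b) By Proposition 1(2), we can take $\varkappa=7$ outside an event of probability $2e^{-t/32}$. By Proposition 1(1), $\mathbb P(|\eta_i|<x)\le\sqrt t\,x$. Consequently,
$$\mathbb P(\varrho<x)\le m\sqrt t\,x,\qquad \mathbb P(H>x')\le\sum_{i\ge1}\mathbb E\min\Big(1,\frac{c_i^2}{x'^2\eta_i^2}\Big)\le\frac{2\sqrt t\,h}{x'}.$$
Take $x=\sqrt{h/m}$ and $x'=\xi x/2$. The two probabilities add up to at most $C\sqrt{mth}$.

We may assume that $\kappa\ge4m^2$ and $\sqrt{mth}\le\xi/2$, since otherwise the claim is vacuous for large $C$. Then $\sqrt m\,h\le\xi x/2$, so (4.4) holds outside the excluded events. Now use (4.3).

(c) With the stated probability, $\Theta$ is a $12\sqrt{m/t}$-embedding for the range of $U$. On the other hand, $\sqrt{1-\psi_m^2}\ge\tanh(2m/\sqrt\kappa)\ge0.9\,m/\sqrt\kappa$. Apply Theorem 1(a). □

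By the last part of Lemma 2, the failure to converge persists for nearby positive definite matrices with $n$ distinct eigenvalues.

### 4.2 Analysis of redrawn sketches

Redrawing the sketch removes the fixed point of Section 4.1. To describe what happens instead, we attach two parameters to the bulk of the spectrum.

**Definition 2.** *Let $\Sigma\subset(0,1]$ be finite, with $|\Sigma|\ge m+1$. For $S\subset\Sigma$ with $|S|=m$ and $\sigma\in S$, let $L_\sigma\in\mathcal P^0$ equal one at $\sigma$ and zero on the rest of $S$. Set*
$$\Lambda(\Sigma)=\min_{S}\ \min_{\lambda\in\Sigma\setminus S}\ \sum_{\sigma\in S}|L_\sigma(\lambda)|.$$
*Let $D=D(\Sigma)$ be the largest of the following: $|\Sigma|$; all $|L_\sigma(\lambda)|^{\pm1}$ with $\lambda\in\Sigma\setminus S$; all $|L_\sigma'(0)|$; and the reciprocal distances between distinct points of $\Sigma\cup\{0\}$.*

Our hypothesis will be $\Lambda(\Sigma)>1$. It holds for every bulk whose condition number is at most about $0.4m^2$.

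**Lemma 3.** (a) *If $\Sigma\subset[\sin^2\frac\pi{2m},1]$, then $\Lambda(\Sigma)>1$.*

(b) *If $\Sigma=\{\sin^2\frac{i\pi}{2m+2}:1\le i\le m+1\}$, then $\Lambda(\Sigma)=m-\frac12$ and $D\le Cm^3$.*

*Proof.* (a) Fix $\lambda\in\Sigma$ and put $\beta=\lambda/\sin^2\frac\pi{2m}\ge1$. Consider
$$f_1(x)=\tfrac12\big(1-T_m(1-2x/\beta)\big),\qquad f_2(x)=1-(1-x/\lambda)^2.$$
Both belong to $\mathcal P^0$ and equal one at $\lambda$. On $\Sigma$ we have $0\le f_1\le1$, and $f_2<1$ except at $\lambda$. A convex combination $f$ with small positive weight on $f_2$ therefore has $|f|<1$ on $\Sigma\setminus\{\lambda\}$. The identity $1=\sum_{\sigma\in S}f(\sigma)L_\sigma(\lambda)$ proves the claim.

(b) Call the points $x_i$. Together with zero, they are the Chebyshev extreme points of degree $m+1$ on $[0,1]$. Hence $\sum_{i\ge1}(-1)^iw_if(x_i)=0$ for $f\in\mathcal P^0$, where $w_{m+1}=\frac12$ and the other weights are one. For $S=\Sigma\setminus\{x_j\}$, this gives $|L_{x_i}(x_j)|=w_i/w_j$, and the value of $\Lambda$ follows.

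Each $L_\sigma$ is bounded by two at all the Chebyshev points, and hence by $Cm$ on $[0,1]$. Markov's inequality gives $|L_\sigma'(0)|\le Cm^3$. The points are at least $(m+1)^{-2}$ apart. □

**Theorem 3.** *For every $\Lambda_0>1$ there is $\gamma>0$ with the following property. Let $m\ge2$, $t\ge m+2$, $\Lambda(\Sigma)\ge\Lambda_0$ and $0<\delta\le(Dt)^{-\gamma}$. Let $A$ be symmetric and nonsingular with spectrum $\Sigma\cup\Sigma_0$, where $\Sigma_0\subset[-\delta,\delta]$. Let $\mathbf b$ have a nonzero component in every eigenspace. Then Algorithm 1 with redrawn Gaussian sketches satisfies, almost surely,*
$$\liminf_{k\to\infty}\frac1k\log\|\mathbf r_k\|\ \ge\ \begin{cases}\ m\delta/2&\text{if }-\delta\in\Sigma_0,\\[2pt] -2m\delta/\min\Sigma&\text{if }\delta\in\Sigma_0.\end{cases}$$

*Proof.* In this proof, $K$ denotes positive quantities bounded by a power of $Dt$, with an exponent depending only on $\Lambda_0$. Its value may change from line to line. We choose $\gamma$ last, so that each of the finitely many required inequalities $K\delta^{q}\le1$ holds; every such $q>0$ depends only on $\Lambda_0$.

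We index coordinates by eigenvalues. By (3.1), they all stay nonzero almost surely, and $\mathbf r^*\neq\mathbf 0$ in every cycle. In Steps 1 to 5, expectations over a cycle are conditional on the current residual, which we normalize by $\|\mathbf r\|=1$. The next normalized residual is $\mathbf z/\|\mathbf z\|$.

**Step 1: Coordinates for a cycle.** Let $S$ consist of the $m$ points of $\Sigma$ at which $|r_\lambda|$ is largest, with ties broken by a fixed rule. Let $\mu$ and $\nu$ be the $m$th and $(m+1)$st largest values of $|r_\lambda|$ on $\Sigma$. Put
$$\zeta=\delta/\mu,\qquad\omega=(\nu+\delta)/\mu\le1+\zeta.$$
Since $L_\sigma(x)=L_\sigma'(0)\,x\prod_{\sigma'\in S\setminus\{\sigma\}}(1-x/\sigma')$, we have $|L_\sigma(x)|\le K\delta$ for $|x|\le\delta$. Expanding $f=\sum_\sigma f(\sigma)L_\sigma$ gives
$$\max_{|x|\le\delta}|f(x)|\le K\zeta\,\|f(A)\mathbf r\|\qquad\text{for }f\in\mathcal P^0.\tag{4.5}$$

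The same expansion shows that $\mathcal W$ is the graph, over the coordinates in $S$, of the matrix
$$F_{\lambda\sigma}=r_\lambda L_\sigma(\lambda)/r_\sigma\qquad(\lambda\notin S,\ \sigma\in S).$$
Its norm satisfies $\|F\|\le K\omega$. The subvector $(P\mathbf g)_S$ has covariance $(I+F^TF)^{-1}$, and the remaining coordinates of $P\mathbf g$ are $F(P\mathbf g)_S$. Also, $\mathbf r^*\perp\mathcal W$ implies
$$\|\mathbf r^*_S\|\le\|F\|\,\|\mathbf r^*\|.\tag{4.6}$$

Let $\Phi$ be the largest norm of a row of $F$ with index in $\Sigma\setminus S$, and let $\lambda_*$ be that index. The quantity $\Phi$ is invariant under scaling of $\mathbf r$, and
$$\frac{\nu}{K\mu}\le\Phi\le\frac{K\nu}{\mu},\qquad|r_{\lambda_*}|\ge\frac\nu K.\tag{4.7}$$

**Step 2: Small coordinates are unlikely.** Condition on $\chi$, and put $T=S\cup\{\lambda_*\}$. The Gaussian vector $\mathbf z_S$ has covariance at least $I/(K(1+\zeta)^2)$. This has three consequences.

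- Each coordinate in $S$ has standard deviation at least $1/(K(1+\zeta))$.
- Each coordinate in $T$ has standard deviation at least $\nu/(K(\mu+\delta))$, by (4.7).
- Any two coordinates in $T$ have joint density at most $K(1+\zeta)^2/\nu$.

Only a pair $(\sigma,\lambda_*)$ needs comment in the third statement. The two linear forms on $\mathbb R^S$ have Gram determinant $\sum_{\sigma'\ne\sigma}F_{\lambda_*\sigma'}^2$. This is at least $\nu^2/K$, because $m\ge2$ and $|r_{\sigma'}|\le1$.

Now $\nu_+\ge\min_T|z_\lambda|/\|\mathbf z\|$ and $\mu_+\ge\min_S|z_\sigma|/\|\mathbf z\|$. Every fixed moment of $\|\mathbf z\|$ is at most $K$. Proposition 1(3) and Hölder's inequality therefore give, for $0<s\le\frac14$,
$$\mathbb E\,\nu_+^{-s}\le K\Big(\frac{\mu+\delta}{\nu}\Big)^s,\qquad\mathbb E\,\zeta_+^{1/2}\le K\delta^{1/2}(1+\zeta)^{1/2}.\tag{4.8}$$

If $\mu_+\|\mathbf z\|<x$, then two coordinates in $T$ are smaller than $x$ in modulus, and at least one of them is in $S$. When $\zeta\le1$, this event has probability at most
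$$K\min(x,x^2/\nu)\le Kx^{1+a}\nu^{-a}\qquad(0<a<1).$$
Integration gives $\mathbb E(\mu_+\|\mathbf z\|)^{-(1+2a/3)}\le K\nu^{-a}$. By Hölder's inequality,
$$\mathbb E\,\zeta_+^{1+a/2}\le K\delta^{1+a/2}\nu^{-a}\qquad\text{if }\zeta\le1.\tag{4.9}$$
We will take $a=s/2$, with $s$ depending only on $\Lambda_0$.

**Step 3: A small $(m+1)$st coordinate grows back.** We claim that there are $s\in(0,\frac14]$ and $\theta<1$, depending only on $\Lambda_0$, and $\omega_0=1/K\le1$, such that
$$\mathbb E\,\Phi_+^{-s}\le\theta\,\Phi^{-s}+K\qquad\text{if }\omega\le\omega_0.\tag{4.10}$$

On the event $S_+\ne S$, at least $m+1$ coordinates of $\mathbf z$ in $\Sigma$ have modulus at least $\min_S|z_\sigma|$. Hence $\Phi_+\ge\min_S|z_\sigma|/(K\|\mathbf z\|)$. Since $\zeta\le\omega\le1$, this event contributes at most $K$ to the expectation.

On the event $S_+=S$ we have
$$\Phi_+\ge\frac{|z_{\lambda_*}|}{R(\mathbf z_S)},\qquad R(\mathbf v)=\Big(\sum_{\sigma\in S}\frac{L_\sigma(\lambda_*)^2}{v_\sigma^2}\Big)^{-1/2}.$$
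Given $\chi$, the variance of $z_{\lambda_*}$ is at least $\Phi^2/(1+\|F\|^2)$. Therefore
$$\mathbb E|z_{\lambda_*}|^{-2s}\le(1+K\omega^2)^s\,\Phi^{-2s}\,\mathbb E|g|^{-2s}.$$

Extend $R$ by zero on the coordinate hyperplanes. It is $K$-Lipschitz, since $|\partial_\sigma R|\le1/|L_\sigma(\lambda_*)|$. By (3.1) and (4.6), we can write
$$\mathbf z_S=\chi\,\mathbf r^*_S/\|\mathbf r^*\|+(I+F^TF)^{-1/2}\mathbf g',\qquad\mathbb E\|\mathbf z_S-\mathbf g'\|\le K\omega,$$
where $\mathbf g'$ is standard Gaussian. By Proposition 1(4), $R(\mathbf g')$ has the law of $|g|/\sum_\sigma|L_\sigma(\lambda_*)|$. Hence
$$\mathbb E\,R(\mathbf z_S)^{2s}\le\Lambda_0^{-2s}\,\mathbb E|g|^{2s}+(K\omega)^{2s}.$$

By the Cauchy-Schwarz inequality, the event $S_+=S$ contributes at most
$$\Phi^{-s}(1+K\omega^2)^{s/2}\Big(\frac{\Lambda_0^{-2s}}{\cos\pi s}+C(K\omega)^{2s}\Big)^{1/2}.$$
Since $\Lambda_0>1$ and $\cos\pi s=1-O(s^2)$, we can fix $s$ with $\Lambda_0^{-2s}<\cos\pi s$. Then we choose $\omega_0$ so that the coefficient of $\Phi^{-s}$ is at most some $\theta<1$. This proves (4.10).

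**Step 4: Time averages.** If $\omega\le\omega_0$, then $\delta\le\mu$, and (4.7) and (4.8) give $\mathbb E\nu_+^{-s}\le K_1\Phi^{-s}$, with $K_1\geq1$ of type $K$. Define
$$V=\Phi^{-s}+\frac{1-\theta}{2K_1}\,\nu^{-s}.$$
In this case (4.10) gives $\mathbb EV_+\le\frac{1+\theta}2V+K$.

If $\omega>\omega_0$, then $\mu\le K(\nu+\delta)$. Since $V_+\le K\nu_+^{-s}$, (4.8) gives
$$\mathbb EV_+\le K+K\delta^s\nu^{-s}\le K+\tfrac12V.$$

So $\mathbb EV_+\le\frac{1+\theta}2V+K$ in every state, and the unconditional expectations of $V_k$ are bounded. By Jensen's inequality, Proposition 2 applies to $Y_k=\sqrt{V_k}$. With $a=s/2$ we obtain
$$\overline{\nu^{-a}}\le K\qquad\text{almost surely}.\tag{4.11}$$

Next, put $X=\min(\zeta^2,\zeta^{1/4})$. If $\zeta\le1$, we use $X_+\le\zeta_+^{1+a/2}$ and (4.9). If $\zeta>1$, then (4.8) gives $\mathbb EX_+\le K\delta^{1/4}\zeta^{1/4}\le X/2$. In both cases,
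$$\mathbb EX_+\le\tfrac12X+K\delta^{1+a/2}\nu^{-a}.$$
Moreover, $X^2\le\zeta^{1/2}$, and the expectations of $\zeta_k^{1/2}$ are bounded by (4.8). Proposition 2 and (4.11) yield
$$\overline X\le K\delta^{1+a/2}\qquad\text{almost surely}.\tag{4.12}$$

**Step 5: Growth of the small eigencomponent.** Let $\lambda_0=\pm\delta$ belong to $\Sigma_0$. By (3.1), a cycle multiplies the corresponding coordinate of the unnormalized residual by
$$\pi_0=p^*(\lambda_0)+\frac{\tau g}\chi,\qquad\tau=\|\mathbf r^*\|\sup_{0\ne f\in\mathcal P^0}\frac{|f(\lambda_0)|}{\|f(A)\mathbf r\|},$$
where $g$ is standard normal and independent of $\chi$. We claim that
$$\delta\nu/K\le\tau\le K\zeta.\tag{4.13}$$
The upper bound follows from (4.5).

For the lower bound, the choice $f(x)=x$ shows that the supremum is at least $\delta$. Let $q(x)=\prod_{\sigma\in S}(1-x/\sigma)$. Then
$$q(\lambda_*)=p^*(\lambda_*)-\sum_{\sigma\in S}p^*(\sigma)L_\sigma(\lambda_*).$$
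For any $\sigma\in S$ we also have
$$|q(\lambda_*)|=\frac{|1-\lambda_*/\sigma|\,|L_\sigma(\lambda_*)|}{\lambda_*|L_\sigma'(0)|}\ge D^{-3}.$$
Hence $\max_T|p^*|\ge1/K$, and (4.7) gives $\|\mathbf r^*\|\ge\nu/K$. This proves (4.13).

Let $p^\circ$ be the GMRES polynomial for the part of $\mathbf r$ supported on $\Sigma$. It is the orthogonal polynomial of degree $m$ for the positive weights $\lambda r_\lambda^2$ on $\Sigma$, so its roots lie in $[\min\Sigma,1]$. Thus $\frac12\le p^\circ\le2$ on $[-\delta,\delta]$, and
$$\log p^\circ(\lambda_0)\ge\rho:=\begin{cases}m\log(1+\delta)&\text{if }\lambda_0=-\delta,\\ m\log(1-\delta/\min\Sigma)&\text{if }\lambda_0=\delta.\end{cases}$$

The difference $f=p^*-p^\circ$ belongs to $\mathcal P^0$. The orthogonality conditions for the two polynomials, together with (4.5), give
$$\|f(A)\mathbf r\|^2=-\sum_{\lambda\in\Sigma_0}p^\circ(\lambda)f(\lambda)r_\lambda^2\le K\zeta\,\|f(A)\mathbf r\|.$$
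Using (4.5) again, we obtain $|p^*(\lambda_0)-p^\circ(\lambda_0)|\le K_2\zeta^2$, with $K_2\ge1$ of type $K$.

We distinguish two cases.

- If $K_2\zeta^2\le\frac14$, then $p^*(\lambda_0)\ge\frac14$. Proposition 1(3), (4.13) and $\mathbb E\chi^{-2}\le1$ give $\mathbb E\log|\pi_0|\ge\rho-K\zeta^2=\rho-KX$.
- Otherwise $X\ge1/K$. Proposition 1(3) and (4.13) give $\mathbb E\log|\pi_0|\ge\mathbb E\log(\tau/\chi)-C\ge-\log(K/(\delta\nu))$.

We have $a\log(1/\nu)\le2\log(1/\delta)+\delta^2\nu^{-a}$. Hence, in both cases,
$$\mathbb E\log|\pi_0|\ge\rho-K\log(1/\delta)\,X-K\delta^2\nu^{-a}.\tag{4.14}$$

By Proposition 1(3), the variable $\log|\pi_0|-\log\max(|p^*(\lambda_0)|,\tau)$ has conditional second moment at most $K$. Therefore $\log|\pi_0|$ and its conditional mean have the same asymptotic time averages. The norm of the unnormalized residual is at least the modulus of its $\lambda_0$ coordinate. From (4.11), (4.12) and (4.14), we conclude that almost surely
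$$\liminf_{k\to\infty}\frac1k\log\|\mathbf r_k\|\ge\rho-K\delta^{1+a/2}\log(1/\delta)\ge\rho-\frac\delta4.$$
For small $\delta$, this gives both stated bounds. □

By Lemma 3(a), the theorem covers any set of at least $m+1$ eigenvalues in $[\sin^2\frac\pi{2m},1]$, with any number of sufficiently small outliers. The next result shows that divergence does not require a condition number exponential in $m$.

**Corollary 1.** *There is an absolute constant $\gamma_0$ with the following property. Let $m\ge2$, $t,n\ge m+2$ and $\kappa\ge t^{\gamma_0}$. Then there is a symmetric matrix of order $n$ and condition number $\kappa$ such that, for almost every $\mathbf b$, Algorithm 1 with redrawn Gaussian sketches satisfies*
$$\liminf_{k\to\infty}\frac1k\log\|\mathbf r_k\|\ge\frac m{2\kappa}\qquad\text{almost surely}.$$
*GMRES($m$) converges on this matrix for every $\mathbf b$.*

*Proof.* Take $\Sigma$ from Lemma 3(b), $\Sigma_0=\{-1/\kappa\}$ and $\Lambda_0=\frac32$. Then $Dt\le Ct^4$, and Theorem 3 applies. □

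**Corollary 2.** *Let $m\ge2$, $t\ge m+2$, and let $\Sigma\subset[\frac12,1]$ be finite with $|\Sigma|\ge m+1$. For all sufficiently small $\delta>0$, every symmetric $A$ with spectrum $\Sigma\cup\{\delta\}$ and almost every $\mathbf b$, the following hold:*
$$\text{GMRES}(m):\quad\|\mathbf r_k\|\le e^{-kT_{m-1}(3)\delta/2}\|\mathbf b\|,$$
$$\text{redrawn Gaussian sketches}:\quad\liminf_{k\to\infty}\frac1k\log\|\mathbf r_k\|\ge-4m\delta\quad\text{almost surely}.$$

*Proof.* The second bound follows from Lemma 3(a) and Theorem 3. For the first, put $\beta=T_{m-1}(3)\ge3$ and
$$p(x)=(1-\beta x/2)\,T_{m-1}(3-4x)/\beta.$$
Then $p(0)=1$ and $|p|\le\frac12$ on $[\frac12,1]$. If $\beta\delta\le1$, we also have $0<p(\delta)\le1-\beta\delta/2$. Hence $\psi_m\le1-\beta\delta/2$. □

Since $T_{m-1}(3)\ge\frac12\,5.8^{m-1}$, the Euclidean method benefits exponentially from longer cycles on these matrices. The randomized method gains at most $4\delta$ per Krylov step, which is the order of the rate of Richardson iteration.

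## 5 Application of a Euclidean correction

An $l_2$ orthonormal basis, such as that of RGS-L2 [6], removes all these failures in exact arithmetic. A smaller amount of Euclidean information is enough for convergence. The following correction is one step of the iterative Hessian sketch [17] with exact line search. It is also close in spirit to [9], and we include it as a remedy without claiming the idea as new.

Let the columns of $B$ form a basis of $\mathcal W$. Replace the sketched minimization by
$$\mathbf w=B\big((\Theta B)^T\Theta B\big)^{-1}B^T\mathbf r,\qquad\mathbf r_+=\mathbf r-\frac{(\mathbf r,\mathbf w)}{\|\mathbf w\|^2}\,\mathbf w,\tag{5.1}$$
with $\mathbf r_+=\mathbf r$ if $\mathbf w=\mathbf 0$. The Arnoldi relation supplies $B$ and $\Theta B$ in factored form. Thus (5.1) and the update of $\mathbf x$ need only $O(nm)$ additional operations on long vectors.

**Proposition 3.** *If $\Theta$ is an $\epsilon$-embedding for $\mathcal W$, with $\epsilon<1$, then (5.1) satisfies*
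$$\|\mathbf r\|^2-\|\mathbf r_+\|^2\ge(1-\epsilon^2)\big(\|\mathbf r\|^2-\|\mathbf r^*\|^2\big).$$
*With redrawn Gaussian sketches of any size $t\ge m$, the corrected method converges linearly, almost surely, for every $A$ with $\psi_m(A)<1$. This includes all nonsingular symmetric matrices.*

*Proof.* Let $M$ be the compression of $\Theta^T\Theta$ to $\mathcal W$. Then $M\mathbf w=P\mathbf r$. By (2.1), the decrease in the squared norm is
$$(M\mathbf w,\mathbf w)^2/\|\mathbf w\|^2\ge(1-\epsilon^2)\|P\mathbf r\|^2.$$

The step is invariant under scaling of $\Theta$ and never increases the residual. There is $\epsilon<1$, depending only on $m$ and $t$, such that a multiple of the new sketch is an $\epsilon$-embedding for $\mathcal W$ with conditional probability at least $\frac12$. Almost surely, a positive fraction of the cycles therefore multiply the squared norm by at most $1-(1-\epsilon^2)(1-\psi_m^2)$. □

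## 6 Conclusion

Quasi-optimality of each cycle does not make restarted randomized GMRES convergent, even for symmetric matrices. A kept sketch can cause permanent stagnation on positive definite systems. On our examples, and for fixed $m$, avoiding this with a Gaussian sketch takes a number of rows proportional to the condition number. Redrawn Gaussian sketches can cause almost sure divergence on indefinite systems, and a loss of speed exponential in $m$ on definite ones. The Euclidean minimization pursued in [6] therefore matters for convergence itself under restarting, although the cheaper correction (5.1) already restores convergence with redrawn sketches.

Our results concern exact arithmetic and restarts without deflation. Theorem 3 requires Gaussian sketches and a gap between the small eigenvalues and the bulk. We have not optimized its exponent. For redrawn sketches and fixed $m$, the size needed to guarantee convergence on all symmetric matrices lies between $\kappa^{1/\gamma_0}$ and the bound (3.2), and its exact order remains open.
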